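# A Short Proof of the Error Bounds for Conditionally Independent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Ryabko turns bounds on the error of a classifier trained on i.i.d. examples into bounds for examples whose labels are arbitrarily dependent and whose objects are independent given the labels. It consists of two inequalities, one for classifiers that tolerate the removal of a few examples and one for those that tolerate their replacement. We derive both from a single coupling and the independence of two events. The only other ingredient is an elementary estimate of a binomial probability, which we prove in full. All the original constants are retained, except that the factor $C_n^{-1}\ge 1$ is improved to $C_n\le 1$.

## 1 Introduction

In pattern recognition one is shown a number of objects with their labels, and has to label a new object. Most guarantees for this task suppose that the examples are independent and identically distributed (i.i.d.). This often fails for reasons that concern the labels alone. The digits of a postal code, for instance, depend on each other, even if the shape of each written digit depends only on which digit it is.

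The *conditional model* of Ryabko [7, 8, 9] describes such data. A sequence of labels is generated in an arbitrary way. Then the objects are drawn independently, each from a distribution determined by its label. The main theorem of [9] says that a predictor which is accurate on i.i.d. data remains accurate in this model, under two conditions. Neither label may be too rare, and the predictor must be *tolerant to data*: its error should change little when a typical i.i.d. sample is reordered and slightly altered.

Here we give a simpler proof of this theorem. We draw two stacks of objects in advance, one for each label. Any sequence of labels becomes a sample by taking objects from the tops of the stacks. We do this for the given labels and, with the same stacks, for a slightly longer sequence of i.i.d. labels. The second sample contains the first as soon as it has enough labels of each kind. This event is likely and is *independent* of the first sample, and both inequalities follow at once.

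The closest earlier work is the original proof [9, Appendix A], and we know of no essentially different one. (Our comparisons are with the arXiv version.) We keep its plan of fixing the labels and comparing with a nearby i.i.d. sample. That proof builds a matching and a ghost sample for each pair of label sequences, compares class-conditional errors under conditioned i.i.d. measures, and then repeats the construction for the second inequality. None of these steps is needed here. The binomial estimate behind the constant $\alpha_n$ is used in [9] without proof, and it requires a different choice of the i.i.d. label frequency, so we supply it. Two formulas in the definitions of [9] have to be read in the way its text and proof use them. Section 3 shows that the theorem is false otherwise.

The stacks are a standard device for multi-armed bandits, where they are called the reward-stack model [4, Section 4.6]. Tolerance to data is related to the notions of stability in [6, 2]. Sharp comparisons of binomial and normal tails are given in [1, 10]. We need only a crude one, and obtain it by the classical method of monotone likelihood ratios (applied to binomial laws in [5], for example). No result of these works is used in the proof.

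## 2 Definitions and General Results

Let $\mathbf X$ be a measurable space of *objects* and let $\eta:\mathbf X\to\{0,1\}$ be measurable. An *example* is a pair $(x,\eta(x))$, and a *sample* is a finite sequence of examples. Let $P_0,P_1$ be distributions on $\mathbf X$ with $P_y(\eta=y)=1$, and put $P_p:=pP_1+(1-p)P_0$ for $p\in[0,1]$. We also regard $P_p$ as a distribution of examples.

A distribution $\mathbf P$ of examples $Z_i=(X_i,Y_i)$, $i\ge1$, is *conditionally i.i.d.* if for every $n$

$$\text{given } (Y_1,\dots,Y_n)=(y_1,\dots,y_n),\qquad (X_1,\dots,X_n)\sim P_{y_1}\times\dots\times P_{y_n}. \tag{1}$$

The distribution of the labels is unrestricted.

A *predictor* $\Gamma$ is a measurable function assigning a label $\Gamma(s,x)$ to a sample $s$ and an object $x$. Its error under $P_p$ is

$$e_p(s):=P_p\{x:\Gamma(s,x)\ne\eta(x)\}=p\,e_1(s)+(1-p)\,e_0(s).$$

For a sample $s$ of size $n$, let $\mathrm{err}_n(s)$ be the $\mathbf P$-probability that $\Gamma(s,\cdot)$ mislabels $X_{n+1}$. Whether or not this probability is conditioned on the past, it is a weighted mean of $e_0(s)$ and $e_1(s)$. Hence

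$$e_p(s)\ge\delta\,\mathrm{err}_n(s)\qquad\text{for all } p\in[\delta,1-\delta]. \tag{2}$$

We abbreviate $\mathrm{err}_n(Z_1,\dots,Z_n)$ to $\mathrm{err}_n$.

Let $\varkappa_n:=\sqrt{n\log n}$, with the natural logarithm. For a sample $s$ of size $n$, the two versions of *tolerance to data* are as follows.

- $\Delta(p,s)$ is the maximum of $|e_p(s)-e_p(s')|$ over all $s'$ obtained from $s$ by removing at most $\varkappa_n$ examples and reordering.
- $\bar\Delta(p,s)$ is the supremum of $|e_p(s)-e_p(s')|$ over all $s'$ obtained from $s$ by replacing fewer than $\varkappa_n$ examples with arbitrary examples and reordering.

The behaviour of $\Gamma$ on i.i.d. data is summarised by

$$\nabla_\delta(n,\varepsilon):=\sup_{p\in[\delta,1-\delta]}P_p^n\{s:e_p(s)>\varepsilon\},\qquad 
\Delta_\delta(n,\varepsilon):=\sup_{p\in[\delta,1-\delta]}P_p^n\{s:\Delta(p,s)>\varepsilon\},$$

and by $\bar\Delta_\delta(n,\varepsilon)$, which is defined from $\bar\Delta$ in the same way (with outer probability if the set is not measurable).

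**Theorem 1** (Ryabko [9, Theorem 1], with $C_n$ in place of $C_n^{-1}$). *Let $\mathbf P$ be conditionally i.i.d., let $\Gamma$ be any predictor, and let $n\ge2$, $\delta\in(0,1/2]$, $\varepsilon>0$. Put*

$$C_n:=\mathbf P\Big(\delta\le\frac1n\sum_{i=1}^nY_i\le1-\delta\Big),\qquad \alpha_n:=\frac1{1-1/\sqrt n}.$$

*Then for every integer $m$ with $n+\varkappa_n-1\le m\le n+\varkappa_m$,*

$$\mathbf P(\mathrm{err}_n>\varepsilon)\le C_n\alpha_n\big(\nabla_\delta(m,\delta\varepsilon/2)+\Delta_\delta(m,\delta\varepsilon/2)\big)+1-C_n. \tag{3}$$

*Moreover,*

$$\mathbf P(\mathrm{err}_n>\varepsilon)\le C_n\alpha_n\big(\nabla_\delta(n,\delta\varepsilon/2)+\bar\Delta_\delta(n,\delta\varepsilon/2)\big)+1-C_n. \tag{4}$$

The proof is given in Appendix A.

In [9] the sample size in (3) is written as $n+\varkappa_n$, with no rounding specified. Our range of $m$ includes both roundings. This is clear for rounding down. For $r=\lceil\varkappa_n\rceil$ and $n\ge3$, convexity of $x\log x$ gives

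$$\varkappa_{n+r}^2\ge\varkappa_n^2+r(1+\log n)\ge(r-1)^2+2r>r^2.$$

For $n=2$ we have $r=2<\varkappa_4$.

Since $\mathbf E\,\mathrm{err}_n\le\varepsilon+\mathbf P(\mathrm{err}_n>\varepsilon)$, the asymptotic form [9, Corollary 1] follows.

**Corollary 1.** *Let $\mathbf P$ be conditionally i.i.d. with $C_n\to1$. Suppose that for each $\varepsilon>0$ we have $\nabla_\delta(n,\varepsilon)\to0$, and that $\Delta_\delta(n,\varepsilon)\to0$ or $\bar\Delta_\delta(n,\varepsilon)\to0$. Then $\mathbf E\,\mathrm{err}_n\to0$.*

## 3 Discussion

This section explains the role of the binomial estimate and our reading of the definitions. Nothing in it is used in the proof.

The first point is whether the binomial estimate (Lemma 1 below) could be avoided.

**Remark 1.** *Inequality (3), even with the factor $C_n^{-1}$, implies that for even $n$ and $B\sim\mathrm{Bin}(m,1/2)$,*

$$\Pr(B\ge n/2,\ m-B\ge n/2)\ge1-1/\sqrt n .$$

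*Proof.* Take $\mathbf X=\{0,1\}$, $\eta(x)=x$, $\delta=\varepsilon=1/2$ and the labels $0101\dots$ Let $\Gamma$ output $1-\eta$ on the sample $01\dots01$ of size $n$, and $\eta$ on all other samples. Then $C_n=1$, $\mathrm{err}_n=1$ and $\nabla_\delta(m,1/8)=0$, while $\Delta_\delta(m,1/8)$ is the displayed probability. □

Thus every proof of the theorem establishes an estimate of this kind. For $m=n+\lceil\varkappa_n\rceil$, Hoeffding's inequality [3] gives only $1-(2+o(1))/\sqrt n$. The calculations in Lemma 1 serve to obtain the exact constant $\alpha_n$.

The choice of the i.i.d. label frequency $p$ also matters. If the given labels include $k$ ones, the longer sample must have between $k$ and $k+m-n$ ones. The choice $p=k/n$ of [9] centres the binomial law in this interval only when $k=n/2$. For this reason we move $p$ towards $1/2$.

The second point concerns $\bar\Delta$. The proof in [9] allows the altered sample to be reordered, as we do, but the displayed definition there leaves the retained examples in their places.

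**Remark 2.** *Without reordering in the definition of $\bar\Delta$, inequality (4) is false, even when $C_n=1$.*

*Proof.* In the example above the left side of (4) is 1. The right side would be at most $\alpha_n\big(2^{-n}+\Pr(\mathrm{Bin}(n,1/2)\le\varkappa_n+1)\big)$, which tends to 0. □

The last point concerns the model. Property (1) is the model described in words in Sections 1 and 2 of [9], and it is the starting point of the proof there. The two displayed conditions of [9] say only that $X_i$ has distribution $P_{Y_i}$ given $Y_i$ and the past. Taken literally, this also lets a label depend on earlier objects.

**Remark 3.** *If (1) is weakened in this way, inequality (3) is false, even when $C_n=1$.*

*Proof.* Let $n$ be a large multiple of 4, $m=n+\lceil\varkappa_n\rceil$, $\delta=1/4$ and $\varepsilon=1/2$. Let $\mathbf X=\{0,1,2,3\}$, where only the object 3 has label 1, and let $P_0\{1\}=P_0\{2\}=1/n$. The first $n/2$ labels are zeros. They are followed by $n/4$ ones if the object 1 has appeared, and by $n/2$ ones otherwise. All later labels are zeros. Thus $C_n=1$.

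Let $\Gamma$ output $1-\eta$ on those samples of size $n$ which, for $a=1$ or $a=2$, contain the object $a$ and exactly $an/4$ labels 1. On other samples it outputs $\eta$. Then $\mathrm{err}_n=1$ whenever 1 or 2 is among the first $n/2$ objects, which has probability at least $1-e^{-1}$.

On the other hand, $\nabla_\delta(m,\cdot)=0$. A sample $s$ of size $m$ has $\Delta(p,s)>0$ only if, for $a=1$ or $a=2$, it contains $a$ and its number of labels 1 lies in $[an/4,\,an/4+m-n]$. These two intervals are $n/4-o(n)$ apart. By Chebyshev's inequality the one farther from $mp$ has probability $o(1)$, uniformly in $p$. The object corresponding to the other interval appears with probability at most $1-(1-\frac3{4n})^m$. So the right side of (3) is at most $1-e^{-3/4}+o(1)<1-e^{-1}$. □

## Appendix A: proofs for Section 2

We need one fact about coin tossing, which is proved after the theorem.

**Lemma 1.** *Let $n\ge2$, $0\le k\le n$ and $m\ge n+\varkappa_n-1$ be integers. There is a $p$ between $k/n$ and $1/2$ such that $B\sim\mathrm{Bin}(m,p)$ satisfies*

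$$\Pr(B\ge k,\ m-B\ge n-k)\ge1-1/\sqrt n .$$

*Proof of Theorem 1.* For (3) let $m$ be as given, and for (4) let $m:=n+\lceil\varkappa_n\rceil-1$. Fix a label sequence $\mathbf y\in\{0,1\}^n$ of positive probability with $k$ ones, where $k/n\in[\delta,1-\delta]$. Take $p$ from Lemma 1. It also lies in $[\delta,1-\delta]$.

Draw independently an infinite stack of i.i.d. examples from $P_0$, another from $P_1$, and a sequence $\mathbf W$ of $m$ i.i.d. labels, each equal to 1 with probability $p$. Turn any sequence of labels into a sample by substituting the $i$th entry of stack $y$ for the $i$th occurrence of the label $y$. Let $S$ and $T$ be the samples so obtained from $\mathbf y$ and $\mathbf W$. By (1), $S$ is distributed as $(Z_1,\dots,Z_n)$ given the labels $\mathbf y$, while $T\sim P_p^m$. Consider the events

$$A:=\{\mathrm{err}_n(S)>\varepsilon\},\qquad G:=\{\mathbf W\text{ has at least $k$ ones and at least $n-k$ zeros}\}.$$

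The first depends only on the stacks and the second only on $\mathbf W$. They are therefore independent, and by Lemma 1

$$\mathbf P(\mathrm{err}_n>\varepsilon\mid\mathbf y)=\Pr(A)\le\alpha_n\Pr(A\cap G). \tag{5}$$

On $A\cap G$ we have $e_p(S)>\delta\varepsilon$ by (2), and every stack entry used in $S$ is used in $T$.

For (3), this means that $S$ is obtained from $T$ by removing $m-n\le\varkappa_m$ examples and reordering. Hence $\delta\varepsilon<e_p(T)+\Delta(p,T)$ on $A\cap G$. One of the two terms must exceed $\delta\varepsilon/2$, so

$$\Pr(A\cap G)\le\nabla_\delta(m,\delta\varepsilon/2)+\Delta_\delta(m,\delta\varepsilon/2).$$

For (4), let $T'\sim P_p^n$ consist of the first $n$ examples of $T$. On $G$ it lacks at most $m-n<\varkappa_n$ entries of $S$, so $S$ is obtained from it by replacing that many examples and reordering. Hence $\delta\varepsilon<e_p(T')+\bar\Delta(p,T')$ on $A\cap G$, and

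$$\Pr(A\cap G)\le\nabla_\delta(n,\delta\varepsilon/2)+\bar\Delta_\delta(n,\delta\varepsilon/2).$$

Insert these bounds in (5) and average over $\mathbf y$. The sequences considered have total probability $C_n$, and the others contribute at most $1-C_n$. □

*Proof of Lemma 1.* Put

$$h:=m-n+1\ge\varkappa_n,\qquad M:=n+h,\qquad c:=k+h/2,\qquad p:=c/M .$$

Then $p$ is a weighted mean of $k/n$ and $1/2$, and the event in question is $k\le B<k+h$. With $N$ standard normal, we show that

$$\Pr\big(B\notin[k,k+h)\big)\le\Pr\big(|N|>h/\sqrt M\big)\le1/\sqrt n. \tag{6}$$

*The first inequality.* Let $V:=c+N\sqrt M/2$, whose density is proportional to $e^{-2(v-c)^2/M}$. Put $b_j:=\Pr(B=j)$ and $g_j:=\Pr(\lfloor V\rfloor=j)$. For an integer $j$ with $c<j\le m$,

$$\frac{b_j}{b_{j-1}}=\frac{p}{1-p}\cdot\frac{1-j/M}{j/M}\ \le\ e^{-4(j-c)/M}\ \le\ E\big(e^{-4(V+1/2-c)/M}\,\big|\,\lfloor V\rfloor=j-1\big)=\frac{g_j}{g_{j-1}} .$$

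The left inequality holds because $\log\frac x{1-x}$ has derivative at least 4. The right one follows from Jensen's inequality. Indeed, $2c$ is an integer, so $c\le j-\frac12$, and hence the mean of $V$ on $[j-1,j)$ is at most the midpoint $j-\frac12$.

Since $b_j=0$ for $j>m$, the function $\rho(v):=b_{\lfloor v\rfloor}/g_{\lfloor v\rfloor}$ is non-increasing for $v>c$. Replacing $k,B,V$ by $n-k,\ m-B,\ M-V$ shows that it is non-decreasing for $v<c$. Let $\tau:=\Pr(|V-c|>h/2)$, which is the middle term of (6). On each side of $c$, the region $|v-c|>h/2$ carries the fraction $\tau$ of the normal mass and the smallest values of $\rho$. Therefore

$$\Pr\big(B\notin[k,k+h)\big)=E\big(\rho(V)\,I_{|V-c|>h/2}\big)\le\tau\,E\rho(V)=\tau .$$

*The second inequality.* We have $h/\sqrt M\ge t:=\varkappa_n/\sqrt{n+\varkappa_n}$, and $\log n=t^2+2\ell$ with $\ell:=t^2\varkappa_n/(2n)$. Use $t\le\sqrt{\log n}$, together with $\log x\le x/e$ at $x=n^{1/2}$ and at $x=n^{1/3}$, to get

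$$\ell\le t\,\frac{\log n}{2\sqrt n}\le\frac te,\qquad \ell\le\frac{(\log n)^{3/2}}{2\sqrt n}\le\frac{(3/e)^{3/2}}2<1 .$$

The density of $|N|$ is below 1, so $E\exp(-e|N|)\le1/e$. Shifting the normal integral by $t$, and then using $t\ge e\ell$ and the concavity of $x^\ell$, we obtain

$$\Pr(|N|>t)=e^{-t^2/2}\,E\exp(-t|N|)\le e^{-t^2/2}\big(E\exp(-e|N|)\big)^{\ell}\le e^{-t^2/2-\ell}=\frac1{\sqrt n}.\qquad\square$$
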